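\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ee}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Coupled STIT kernels]{Coupled STIT tessellations approximate their kernel at the optimal rate $M^{-(d+2)/(2d+1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The STIT kernel of order $M$ is the fraction of $M$ random tessellations of $\RR^d$ in which two points share a cell. O'Reilly and Tran bounded its uniform distance to the limiting kernel when the tessellations are independent, a setting in which the error cannot be of smaller order than $M^{-1/2}$. We show that the same tessellations do polynomially better when they are sampled jointly, and we find the best exponent. First, for every directional distribution, we couple $M$ exact copies of the STIT so that the uniform error on a bounded window is almost surely at most $M^{-(d+2)/(2d+1)}$, up to logarithmic factors. Second, for the Mondrian process and every other STIT with finitely many directions, we improve this to $M^{-1}$, up to logarithmic factors. Finally, we prove that both exponents are optimal. For the exponential kernel, no choice of $M$ weighted oblique decision trees of polylogarithmic depth has a better exponent than $(d+2)/(2d+1)$.
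\end{abstract}

\maketitle

\section{Introduction}

A stable under iteration (STIT) tessellation \cite{NW} divides $\RR^d$ by recursive hyperplane cuts whose normals follow a probability measure $\phi$ on the sphere. With normals along the coordinate axes it is the Mondrian process \cite{RT}. Like the random grids of Rahimi and Recht \cite{RR}, such partitions provide sparse random features. Given tessellations $Y_1,\dots,Y_M$ with lifetime $\lambda$, put
\begin{equation}\label{e:KM}
\begin{aligned}
K_M(x,y)&=\frac1M\sum_{m=1}^M 1_{\{x,y\text{ in the same cell of }Y_m\}},\\
K_\infty(x,y)&=\exp\Big(-\lambda\int_{\Sd}|\ip{u}{x-y}|\dint\phi(u)\Big).
\end{aligned}
\end{equation}
Then $\EE K_M=K_\infty$. The Mondrian process gives the Laplace kernel, and the isotropic STIT gives the exponential kernel.

Balog, Lakshminarayanan, Ghahramani, Roy and Teh \cite{Balog} proved a uniform convergence rate for independent Mondrians. O'Reilly and Tran \cite[Theorem 4.3]{OT} treated every $\phi$. For a compact window $W$ and small $\delta>0$, their bound is
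\begin{equation}\label{e:OT}
\PP\Big(\sup_{x,y\in W}|K_M(x,y)-K_\infty(x,y)|\ge\delta\Big)\le C M^{d+\frac d{2d+1}}e^{-M\delta^2/(4d+2)},
\end{equation}
where $C$ depends on $\delta$, and the admissible range of $\delta$ depends on the anisotropy of $\phi$. Osborne and O'Reilly \cite{OO} obtained the same rate for randomly rotated Mondrians. Recent work on the size of STIT kernel ensembles in regression \cite{CO} also uses independent partitions. The right side of \eqref{e:OT} can be sharpened, but the scale $M\asymp\delta^{-2}$ cannot be lowered under independence, because $MK_M(x,y)$ is then a binomial variable.

How many STIT tessellations does one really need? Each of them adds a nonzero feature to every data point, and neither unbiasedness nor positive definiteness of $K_M$ requires independence. We therefore keep the estimator \eqref{e:KM} and the law of each $Y_m$, and optimize over the joint law.

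Our results are as follows. Let $d\ge2$ and
\[
\alpha_d=\frac{d+2}{2d+1}=\frac12+\frac{3}{4d+2}.
\]
Theorem \ref{thm:upper} gives a coupling with uniform error $M^{-\alpha_d}$ up to logarithms, with a constant that does not depend on $\phi$. The bound holds almost surely. Thus the probability in \eqref{e:OT} becomes \emph{zero} once $M$ exceeds $\delta^{-1/\alpha_d}$ times a power of $\log(1/\delta)$. In the plane this is $\delta^{-5/4}$, and in space it is $\delta^{-7/5}$. With finitely many directions, it is $\delta^{-1}$ in every dimension. Theorem \ref{thm:lower} shows that $\alpha_d$ is optimal whenever $\phi$ has a bounded density. This lower bound is deterministic, and it allows arbitrary weighted ensembles of trees of moderate depth, whether or not they come from a STIT.

The exponent balances two errors. Restricting to about $n$ directions costs $n^{-(d+2)/(2d-2)}$, and placing $M$ trees as evenly as possible within those directions costs $\sqrt n/M$. The first quantity is the rate of approximation of zonoids by zonotopes \cite{BLM,Mat96,Siegel}, and our reduction of the directions adapts the partial colouring method of Matou\v sek \cite{Mat96} and Siegel \cite{Siegel}. In the plane the same balance occurs in Korsky's randomly shifted families of parallel lines \cite{Korsky}, built for Steinerberger's Buffon discrepancy problem \cite{Stein}. That problem concerns a linear count of crossings, whereas a tree kernel depends nonlinearly on all its cuts. To place the trees we use factorization bounds for the discrepancy of boxes \cite{MNT} and repeated halving, as in kernel thinning \cite{DM}. For Fourier features, the use of low-discrepancy samples goes back to \cite{Avron}.

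The lower bound belongs to the Fourier method in discrepancy theory \cite{BC}. A related planar exponent appears for sets rotated through a restricted interval of angles \cite{BM,Beretti}. We use the conic frequency decomposition of \cite{SSS} and integration by parts over the faces of a polytope, as in \cite{BCT}. The step specific to kernels is that positive definiteness forces the cuts of any accurate ensemble to be spread out in the space of hyperplanes.

\section{Stochastic geometry and discrepancy background}\label{sec:background}

Throughout, $d\ge2$, the support of $\phi$ spans $\RR^d$, and $B$ is the closed unit ball centred at the origin. We write $|\cdot|$ for Euclidean norms and $\|f\|=\sup_{B\times B}|f|$. By stationarity and scaling, a ball of radius $R$ may be replaced by $B$ if $\lambda$ is replaced by $\lambda R$.

\subsection{STIT tessellations as random trees}

A \emph{tree} $T$ is a finite rooted binary tree in which every internal node, called a \emph{cut}, has two children and carries a direction $u\in\Sd$ and an offset $t\in[-1,1]$. At this node a point $x$ moves left if $\ip ux\le t$, and right otherwise. Let $\kappa_T(x,y)$ be the indicator that $x$ and $y$ reach the same leaf. For a law $\bQ$ on trees, let $\kappa_\bQ=\int\kappa_T\dint\bQ(T)$.

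The \emph{skeleton} of $T$ consists of its shape and its directions. We call $\bQ$ \emph{regular} if, given the skeleton, the offsets are independent and uniform on $[-1,1]$. Let $\bP_S$ be the regular law with fixed skeleton $S$, and put $G_S=\kappa_{\bP_S}$. A given cut separates $x,x'\in B$ with probability at most $|x-x'|/2$. Hence $G_S$ is $k$-Lipschitz on $B\times B$ if $S$ has at most $k$ cuts.

We use the rejection construction of the STIT in $B$ from \cite{NW}. Each leaf, at rate $2$, becomes a cut with direction drawn from $\phi$ and uniform offset. The process stops at time $\lambda$. A hyperplane that misses the cell of its node just produces an empty child, so each cell is divided according to the intensity $\dint t\dint\phi(u)$, as required. The resulting law $\bP$ is regular, and $\kappa_\bP=K_\infty$ \cite[Theorem 4.1]{OT}. The number of leaves is a Yule process, so
\begin{equation}\label{e:yule}
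\bP(\text{more than $k$ cuts})=(1-e^{-2\lambda})^{k+1}.
\end{equation}

If $T_1,\dots,T_N$ have at most $k$ cuts each, their hyperplanes produce at most $(Nk+1)^d$ sign patterns. The vector $(\kappa_{T_i}(x,y))_{i\le N}$ therefore takes at most $(Nk+1)^{2d}$ values. If the trees are independent with law $\bQ$, symmetrization and the subgaussian maximal inequality give
\begin{equation}\label{e:VC}
\EE\Big\|\frac1N\sum_{i=1}^N\kappa_{T_i}-\kappa_\bQ\Big\|\le C\sqrt{\frac{d\log(Nk+1)}N}.
\end{equation}

\subsection{Four known results}

\subsubsection*{Cuttings \cite{CF,Mat91}}
Given finitely many hyperplanes in $\RR^q$ with nonnegative weights, and $r\ge1$, one can divide $\RR^q$ into at most $C_qr^q$ convex polyhedra so that the hyperplanes meeting the interior of any one of them carry at most a fraction $1/r$ of the total weight.

\subsubsection*{Partial colouring \cite{LM}}
Let $z^0\in[-1,1]^q$, $v_j\in\RR^q$ and $c_j\ge0$, with $\sum_je^{-c_j^2/16}\le q/16$. There is $z\in[-1,1]^q$ with at least $q/2$ coordinates in $\{-1,1\}$ such that $|\ip{z-z^0}{v_j}|\le c_j|v_j|$ for all $j$. (In \cite{LM} these coordinates are arbitrarily close to $\pm1$. Compactness gives the stated form.)

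\subsubsection*{Vector balancing \cite{Ban}}
If $v_1,\dots,v_q$ and $\Psi_1,\dots,\Psi_J$ are vectors in a Euclidean space, there are signs $\ee_i$ with
\begin{equation}\label{e:ban}
\max_j\Big|\sum_i\ee_i\ip{v_i}{\Psi_j}\Big|\le C\sqrt{\log(2J)}\,\max_i|v_i|\,\max_j|\Psi_j|,
\end{equation}
where $C$ is absolute. This is Banaszczyk's theorem for an intersection of $J$ slabs.

\subsubsection*{The Brianchon--Gram identity \cite{BR}}
For a $d$-dimensional polytope $P$,
\begin{equation}\label{e:BG}
1_P=\sum_G(-1)^{\dim G}1_{P_G}.
\end{equation}
Here $G$ runs over the nonempty faces, including $P$, and $P_G$ is the intersection of the closed facet half-spaces of $P$ whose boundaries contain $G$.

\section{Convergence rates of coupled STIT kernels}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $W\subset\RR^d$ lie in a ball of radius $R$, and let $M\ge2$.
\begin{enumerate}
\item[(i)] For every $\phi$ and $\lambda$ there are exchangeable random tessellations $Y_1,\dots,Y_M$, each a STIT with directional distribution $\phi$ and lifetime $\lambda$, such that almost surely
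\[
\sup_{x,y\in W}|K_M(x,y)-K_\infty(x,y)|\le C\,(\log M)^{6d+2}\,M^{-\frac{d+2}{2d+1}}.
\]
The constant $C$ depends only on $d$ and $\lambda R$.
\item[(ii)] If $\phi$ has finite support, the right side may be replaced by $C(\log M)^{5d+2}M^{-1}$, where $C$ also depends on the size of the support.
\end{enumerate}
\end{theorem}

We may take $W=B$. In this section constants depend only on $d$ and $\lambda$. The error never exceeds $1$, so we may assume that $M$ is large. Put
\[
\ell=\log M,\qquad k=\lceil 2e^{2\lambda}\ell\rceil,
\]
and choose $N\in[M^6,2M^6)$ so that $N/(M-1)$ is a power of two. Then \eqref{e:yule} is at most $M^{-2}$, and \eqref{e:VC} is at most $CM^{-5/2}$. The cuttings, colourings and signs below are selected from semialgebraic sets determined by finitely many real parameters, so all selections can be made measurably.

\subsection{Reducing the number of directions}

We first concentrate a large sample of skeletons on a few of them, without introducing bias.

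\begin{prop}\label{prop:dir}
Let $S_1,\dots,S_N$ be skeletons with at most $k$ cuts, and let $r\ge2$ be an integer. There is a random probability vector $w\in\RR^N$ with $\EE w_i=1/N$ for all $i$, which always has at most $n=\lceil C_0k^{2d}r^{d-1}\rceil$ nonzero entries and satisfies
\[
\Big\|\sum_{i=1}^N\Big(w_i-\frac1N\Big)G_{S_i}\Big\|\le Cr^{-(d+2)/2}+\frac CM.
\]
\end{prop}

\begin{proof}
\emph{Step 1: cones.} On each facet of $[-1,1]^d$, consider the traces of the hyperplanes $u^\perp$, with weight $1/(Nk)$ for each cut with direction $u$ in each $S_i$. Add the grid hyperplanes of spacing $1/r$ in that facet, with weight $1/r$ each. The total weight is at most $C$. A cutting divides the facet into at most $Cr^{d-1}$ convex pieces of dimension $d-1$, whose relative interiors are met by weight at most $C/r$. Each such interior meets at most $C$ grid hyperplanes, so each piece has diameter at most $C/r$.

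The closed cones $\Gamma$ over these pieces cover $\RR^d$. Say that $u$ \emph{crosses} $\Gamma$ if $\ip u\cdot$ takes both positive and negative values on $\Gamma$. Let $c_\Gamma(S)$ count the cuts of $S$ whose direction crosses $\Gamma$. Then
\begin{equation}\label{e:cross}
\frac1N\sum_ic_\Gamma(S_i)\le\frac{Ck}r,\qquad |\ip uv|\le\frac{C|v|}r\quad\text{if $u$ crosses $\Gamma$ and $v\in\Gamma$}.
\end{equation}

\emph{Step 2: polynomial approximation.} For $x,y\in B$ put $p=(x+y)/2$ and $v=(x-y)/2$. At a cut with direction $u$, the two points both move left, both move right, or separate, with respective probabilities
\[
\frac{1-\ip up-|\ip uv|}2,\qquad\frac{1+\ip up-|\ip uv|}2,\qquad|\ip uv|.
\]
Thus $G_S(x,y)$ is the probability that a walk down $S$, killed on separation, reaches a leaf. For $v\in\Gamma$, define $G_{S,\Gamma}(x,y)$ in the same way, with $|\ip uv|$ replaced by $0$ at the cuts crossing $\Gamma$. At all other cuts, $|\ip uv|$ is linear on $\Gamma$. Hence $G_{S,\Gamma}$ is given by a polynomial of degree at most $k$ in $(x,y)$. Coupling the two walks and using \eqref{e:cross},
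\begin{equation}\label{e:res}
|G_S(x,y)-G_{S,\Gamma}(x,y)|\le Cc_\Gamma(S)/r\qquad(v\in\Gamma).
\end{equation}

Let $\mathcal F$ be the following list of functions of $S$: the constant $1$, all $c_\Gamma(S)$, and all coefficients of all $G_{S,\Gamma}$. It has at most $Ck^{2d}r^{d-1}$ members. Fix a $1/N$-net of $B\times B$ with at most $(CN)^{2d}$ points. For each $(x,y)$ in the net, choose $\Gamma\ni v$ and put
\[
R_i(x,y)=G_{S_i}(x,y)-G_{S_i,\Gamma}(x,y).
\]

\emph{Step 3: reweighting.} Start from $w_i=1/N$. Every update will preserve $\sum_iw_if(S_i)$ for all $f\in\mathcal F$. Suppose that $w$ has $s>n$ nonzero entries. Let $I$ index the $q=\lceil s/2\rceil$ smallest of them, so that $w_i\le2/s$ on $I$. We claim that there is $z\in[-1,1]^I$, with at least $3q/4$ coordinates in $\{-1,1\}$, such that
\begin{gather}
\sum_{i\in I}z_i=0,\qquad\sum_{i\in I}z_iw_if(S_i)=0\quad(f\in\mathcal F),\label{e:exact}\\
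\Big|\sum_{i\in I}z_iw_iR_i(x,y)\Big|\le C\sqrt\ell\,\Big(\sum_{i\in I}w_i^2R_i(x,y)^2\Big)^{1/2}\quad\text{on the net}.\label{e:soft}
\end{gather}
Use thresholds $c_j=0$ for \eqref{e:exact}, and a large multiple of $\sqrt\ell$ for \eqref{e:soft}. If $C_0\ge1$ is large enough, then $\sum_je^{-c_j^2/16}\le q/64$. Apply partial colouring from $z^0=0$. If more than $q/4$ coordinates remain in $(-1,1)$, apply it once more to those coordinates. This proves the claim.

Since $\sum z_i=0$, at least $q/4$ coordinates equal $1$ and at least $q/4$ equal $-1$. Draw one fair sign $\ee$ and replace $w_i$ by $w_i(1+\ee z_i)$ for all $i\in I$. The conditional mean of $w$ is unchanged, and at least $s/8$ more entries vanish. By \eqref{e:res}, \eqref{e:cross} and the preservation of $\sum w_ic_\Gamma(S_i)$,
\[
\sum_{i\in I}w_i^2R_i(x,y)^2\le\frac2s\cdot\frac{Ck}{r^2}\sum_iw_ic_\Gamma(S_i)\le\frac{Ck^2}{sr^3}.
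\]
The polynomial parts cancel by \eqref{e:exact}. So on the net, the update changes $\sum w_iG_{S_i}$ by at most $Ck\sqrt{\ell/(sr^3)}$.

Repeat until $s\le n$. Since $s$ decreases geometrically, the total change on the net is at most
\[
Ck\sqrt{\ell/(nr^3)}\le Ck^{1-d}\sqrt\ell\;r^{-(d+2)/2}\le Cr^{-(d+2)/2}.
\]
Passing from the net to $B\times B$ costs at most $2k/N\le C/M$.
\end{proof}

\subsection{Balancing the offsets}

\begin{prop}\label{prop:off}
Let $\bQ$ be a regular law on trees with at most $k$ cuts. Suppose there are sets $U_1,\dots,U_n\subset\Sd$, each of size at most $k$, such that $\bQ$-almost every tree $T$ has all its directions in a single set $U_{j(T)}$. Then there are random trees $T_1,\dots,T_{M-1}$, each with law $\bQ$, such that with probability at least $1-CM^{-3/2}$,
\[
\Big\|\frac1{M-1}\sum_{m=1}^{M-1}\kappa_{T_m}-\kappa_\bQ\Big\|\le\frac{C\sqrt n\,\ell^{5d+3/2}}M.
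\]
\end{prop}

\begin{proof}
Draw a pool of $N$ independent trees from $\bQ$. By \eqref{e:VC} and Markov's inequality, their average kernel is within $1/M$ of $\kappa_\bQ$ with probability at least $1-CM^{-3/2}$. Consider the hyperplanes of the pool together with the facet hyperplanes of $[-1,1]^d$. By regularity, almost surely no $d+1$ of them have a common point. Call $(x,y)\in B\times B$ \emph{generic} if neither point lies on one of them.

\emph{Step 1: factorization.} A tree $T$ of the pool divides the cube into at most $k+1$ polytopes $P$, and $\kappa_T(x,y)=\sum_P1_P(x)1_P(y)$ for generic pairs. Each face of $P$ lies in at most $d$ facets, so $P$ has at most $Ck^d$ faces. By \eqref{e:BG}, $\kappa_T(x,y)$ is a sum of at most $Ck^{2d+1}$ terms
\begin{equation}\label{e:terms}
\pm\prod_{i=1}^{2d}1_{\{\ip{v_i}{z_i}\le s_i\}},\qquad z_1=\dots=z_d=x,\quad z_{d+1}=\dots=z_{2d}=y.
\end{equation}
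Shorter products have been padded with the condition $\ip{e_1}{z_i}\le1$, which holds on $B$. The $v_i$ lie in $V_{j(T)}$, where $V_j=\pm(U_j\cup\{e_1,\dots,e_d\})$. The $s_i$ lie in the set $\mathcal S$ formed by $1$, the offsets of the pool and their negatives.

Order $\mathcal S$ and split it into dyadic blocks of consecutive elements. Each $s\in\mathcal S$ lies in at most $C\ell$ blocks. Let $\mathbf a(s)$ be the indicator vector of these blocks. For $t\in\RR$, the set $\mathcal S\cap[t,\infty)$ is a disjoint union of at most $C\ell$ blocks, with indicator vector $\mathbf b(t)$. Then
\[
\ip{\mathbf a(s)}{\mathbf b(t)}=1_{\{t\le s\}},\qquad|\mathbf a(s)|^2,\ |\mathbf b(t)|^2\le C\ell.
\]
Take orthonormal families $(\mathbf f_j)_{j\le n}$ and $(\mathbf g_v)_{v\in\bigcup V_j}$, and define
\begin{align*}
\Phi(T)&=\mathbf f_{j(T)}\otimes\sum_{\text{terms \eqref{e:terms}}}\pm\bigotimes_{i=1}^{2d}\big(\mathbf g_{v_i}\otimes\mathbf a(s_i)\big),\\
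\Psi(x,y)&=\sum_{j=1}^n\mathbf f_j\otimes\bigotimes_{i=1}^{2d}\Big(\sum_{v\in V_j}\mathbf g_v\otimes\mathbf b(\ip v{z_i})\Big).
\end{align*}
For generic pairs, $\kappa_T(x,y)=\ip{\Phi(T)}{\Psi(x,y)}$. Since $k\le C\ell$,
\[
|\Phi(T)|\le Ck^{2d+1}\ell^d\le C\ell^{3d+1},\qquad|\Psi(x,y)|\le C\sqrt n\,(k\ell)^d\le C\sqrt n\,\ell^{2d}.
\]

\emph{Step 2: halving.} Suppose that a list $T_1,\dots,T_{2q}$ of trees from the pool remains. Choose one generic pair for each of the at most $(Nk+1)^{2d}$ patterns of kernel values attained by generic pairs. Apply \eqref{e:ban} to the corresponding $\Psi(x,y)$ and the vectors $\Phi(T_{2i-1})-\Phi(T_{2i})$. We obtain signs such that, on all generic pairs,
\[
\Big|\sum_{i=1}^q\ee_i(\kappa_{T_{2i-1}}-\kappa_{T_{2i}})\Big|\le\Xi:=C\sqrt n\,\ell^{5d+3/2}.
\]
Multiply all the signs by one new fair sign. Keep $T_{2i-1}$ if $\ee_i=1$, and keep $T_{2i}$ otherwise. Given the past, each member of a pair is kept with probability $1/2$. By induction, every tree in the new list has law $\bQ$. The average kernel changes by at most $\Xi/(2q)$. Continuing until $M-1$ trees remain, the total change on generic pairs is at most $\Xi/(M-1)$.

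Finally, every pair $(x,y)$ is a limit of generic pairs. All but at most $2d$ of the remaining kernels are constant near $(x,y)$, and $\kappa_\bQ$ is continuous. The bound therefore extends to $B\times B$ at a cost of $2d/(M-1)$. The same argument applies to any other rule for assigning boundary points to cells.
\end{proof}

\subsection{Construction of the coupling}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\bP_k$ be $\bP$ conditioned on having at most $k$ cuts. This law is regular, and
\[
\bP_k\le(1-M^{-2})^{-1}\bP,\qquad\|\kappa_{\bP_k}-K_\infty\|\le M^{-2}.
\]

For (i), let $S_1,\dots,S_N$ be the skeletons of independent trees from $\bP_k$. Conditioning on the skeletons in \eqref{e:VC} and applying Jensen's and Markov's inequalities, we get
\[
\Big\|\frac1N\sum_iG_{S_i}-\kappa_{\bP_k}\Big\|\le\frac1M
\]
with probability at least $1-CM^{-3/2}$. Apply Proposition \ref{prop:dir} with $r=\lceil M^{2/(2d+1)}\rceil$. The random law $\bQ=\sum_iw_i\bP_{S_i}$ has mean $\bP_k$ and uses at most $n\le C\ell^{2d}r^{d-1}$ skeletons. Given $\bQ$, apply Proposition \ref{prop:off}. Each of the resulting $M-1$ trees has unconditional law $\bP_k$. On an event $\mathcal E$ of probability at least $1-CM^{-3/2}$, the distance from their average kernel to $K_\infty$ is at most
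\[
Cr^{-(d+2)/2}+\frac{C\ell^{6d+3/2}r^{(d-1)/2}}M\le C\ell^{6d+2}M^{-\alpha_d}.
\]

For (ii), the support of $\phi$ has at most $k$ elements when $M$ is large. Apply Proposition \ref{prop:off} directly to $\bP_k$ with $n=1$. We reach the same conclusion with the bound $C\ell^{5d+2}/M$.

It remains to remove the exceptional event and to make the marginal laws exact. One more tree does both. Condition the $M-1$ trees on $\mathcal E$, and let $\nu$ be the average of their conditional laws. For large $M$,
\[
\nu\le\frac{\bP_k}{\PP(\mathcal E)}\le\frac{\bP}{(1-M^{-2})(1-CM^{-3/2})}\le\frac M{M-1}\,\bP.
\]
Thus $\nu'=M\bP-(M-1)\nu$ is a probability measure. Add a tree with law $\nu'$, and permute the $M$ trees uniformly at random. They are now exchangeable, and each has law $((M-1)\nu+\nu')/M=\bP$. The added tree increases the error by at most $1/M$. To obtain tessellations of $\RR^d$, extend each one independently, using the conditional law of a STIT given its restriction to $B$.
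\end{proof}

\begin{rem}
The proof uses only the regularity of $\bP$ and a geometric upper bound on the tail of the number of cuts. Part (i) therefore also holds for mixtures of STITs with a random directional distribution and a bounded random lifetime, with $K_\infty$ the mean kernel. This includes the uniformly rotated Mondrian of \cite{OO}.
\end{rem}

\section{Optimality of the rates}\label{sec:lower}

The exponent in Theorem \ref{thm:upper}(ii) is optimal for a simple reason. The values of $K_M$ are multiples of $1/M$, while those of $K_\infty$ fill an interval if $W$ contains a segment. So the error is at least $1/(2M)$ for large $M$. We now treat part (i).

\begin{theorem}\label{thm:lower}
Suppose that $\phi$ has a bounded density on $\Sd$. Consider $M\ge2$ partitions of $B$ into countably many Borel sets, and weights $a_m\ge0$ with sum $1$. Put
\[
\widetilde K(x,y)=\sum_{m=1}^Ma_m1_{\{x,y\text{ in the same cell of partition }m\}}.
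\]
Let $A\ge1$. Suppose that in each partition the cell of the origin agrees in $B$, up to a null set, with an intersection of at most $A$ closed half-spaces containing the origin. Then
\[
\|\widetilde K-K_\infty\|\ge c\,(A\log M)^{-C_d}\,M^{-\frac{d+2}{2d+1}},
\]
where $C_d$ depends only on $d$, and $c>0$ depends only on $d$, $\phi$ and $\lambda$.
\end{theorem}

Every oblique decision tree of depth at most $A$ satisfies the hypothesis. By \eqref{e:yule} and a union bound, so do $M$ arbitrarily coupled STITs with $A=\lceil2e^{2\lambda}\log M\rceil$, with probability at least $1-1/M$. After rescaling, this gives the following.

\begin{cor}
Suppose that $\phi$ has a bounded density and that $W$ has nonempty interior. For every coupling of $M\ge2$ copies of the STIT, with probability at least $1-1/M$,
\[
\sup_{x,y\in W}|K_M(x,y)-K_\infty(x,y)|\ge c\,(\log M)^{-2C_d}M^{-\frac{d+2}{2d+1}},
\]
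where $c>0$ depends only on $d$, $\phi$, $\lambda$ and $W$.
\end{cor}

\subsection{The facet measure}

In this section constants may depend on $d$, $\phi$ and $\lambda$, but not on $A$, $M$, the weights or the partitions. Suppose that $\|\widetilde K-K_\infty\|\le\delta$, where $\delta>0$, and define $\tau$ by
\[
\delta=\tau^{-(d+2)/2}.
\]
We may assume that $\delta$ is smaller than any given constant.

Write $K_0(y)=K_\infty(0,y)$ and $\widehat f(\xi)=\int f(y)e^{-i\ip\xi y}\dint y$. The function $K_0$ is the characteristic function of a nondegenerate symmetric $1$-stable law whose spectral measure has a bounded density. The density $\gamma$ of such a law satisfies
\begin{equation}\label{e:gamma}
\gamma(\xi)\le C(1+|\xi|)^{-d-1};
\end{equation}
see \cite{Wat}. In the isotropic case this follows from the formula $\gamma(\xi)=c(c'+|\xi|^2)^{-(d+1)/2}$.

Let $P_m$ be the intersection of $[-1,1]^d$ with the half-spaces of partition $m$. Below, $F$ runs over the facets that meet the interior of $B$, of those $P_m$ that have nonempty interior. Facets of different $P_m$ are counted separately, and each $P_m$ contributes at most $A$. Such a facet has outer unit normal $u_F$, lies in the hyperplane $H_F=\{\ip{u_F}{\cdot}=t_F\}$ with $0\le t_F<1$, and receives the weight $a_F=a_m$. Note that $\sum_Fa_F\le A$.

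For a face $G$ of a polytope, let $\HH_G$ be Lebesgue measure on $G$ in its own dimension. Define the nonnegative measures
\[
\sigma_m=\sum_{F\text{ of }P_m}t_F\HH_F,\qquad\sigma=\sum_ma_m\sigma_m.
\]
The mass of $\sigma_m$ is at most $d\operatorname{vol}(P_m)\le d2^d$. Put $\cR\psi(y)=\operatorname{div}(y\psi(y))$. For smooth $\psi$ supported in the interior of $B$, the divergence theorem gives
\begin{equation}\label{e:div}
\int\psi\dint\sigma_m=\int_{P_m}\cR\psi,\qquad\int\psi\dint\sigma=\int\widetilde K(0,y)\,\cR\psi(y)\dint y.
\end{equation}

Fix a nonzero smooth $\chi$ with $0\le\chi\le1$, supported in the interior of $B$. Put $\chi_0=\cR\chi$ and $\chi_j(y)=y_j\chi(y)$ for $1\le j\le d$. Since $\log K_0$ is homogeneous of degree one, $\int K_0\,\cR\chi=\int\chi K_0\log(1/K_0)$. Call this positive number $2c_0$. For small $\delta$, \eqref{e:div} yields
\begin{equation}\label{e:mass}
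\int\chi\dint\sigma\ge c_0.
\end{equation}

Fix an even smooth $\beta:\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $L_\rho$ be the Fourier multiplier with symbol $\beta(|\xi|/\rho)$. The $L^1$ norm $C_L\ge1$ of its kernel does not depend on $\rho$. Set $\ee=\min(c_0,1)/(8C_LA)$, and call $F$ \emph{large} if $t_F\int\chi\dint\HH_F\ge\ee$.

\subsection{The large facets are spread out}

Say that $F$ is \emph{near} $(u,t)\in\Sd\times\RR$ if $|u-u_F|\le1/\tau$ and $|t-t_F|\le1/\tau$. Let $n_m(u,t)$ be the number of large facets of $P_m$ near $(u,t)$. The function
\[
p(u,t)=\tau^d\sum_ma_mn_m(u,t)
\]
is a density of hyperplanes at resolution $1/\tau$. We write $\mathrm du$ for surface measure on $\Sd$.

\begin{lemma}\label{lem:spread}
We have $\|p\|_{L^2(\mathrm du\,\mathrm dt)}\le CA^{2d+4}$.
\end{lemma}

\begin{proof}
Let $w_0(s)=\beta(s/2)$, and define a real function $w$ by $\widehat w(s)=\widehat{w_0}(s)(1-\beta(s/\eta))$. Then $\|w-w_0\|_\infty\le C\eta$. Take $\eta\le1$ to be a constant multiple of $\ee$, small enough that $d2^d\|w-w_0\|_\infty\le\ee/2$. The Fourier transforms of $w$ and $w'$ vanish on $[-\eta,\eta]$, and they are bounded in $L^1$ and $L^\infty$ uniformly in $\eta$. Put
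\[
\psi_{u,t}(y)=\chi(y)\,w\big(\tau(\ip uy-t)\big),\qquad g_{u,t}=\cR\psi_{u,t}.
\]
If $F$ is near $(u,t)$, then $w_0(\tau(\ip uy-t))=1$ on $F\cap B$. Since $w_0\ge0$ and $\sigma_m\ge0$, we get $\int\psi_{u,t}\dint\sigma_m\ge\ee n_m-\ee/2$. As $n_m$ is an integer, \eqref{e:div} gives $(\int_{P_m}g_{u,t})^2\ge\ee^2n_m/4$.

For a kernel $K$ write $K[g]=\iint K(x,y)g(x)g(y)\dint x\dint y$. The number $\widetilde K[g]$ is a weighted sum of the squares of the integrals of $g$ over all cells. Keeping only the cells of the origin,
\begin{equation}\label{e:pK}
p(u,t)\le4\ee^{-2}\tau^d\,\widetilde K[g_{u,t}].
\end{equation}

We bound the right side using
\[
g_{u,t}(y)=\chi_0(y)\,w\big(\tau(\ip uy-t)\big)+\tau\sum_{j=1}^du_j\chi_j(y)\,w'\big(\tau(\ip uy-t)\big).
\]
First, $\|g_{u,t}\|_2^2\le C\tau$. Next, the ridge functions here have no frequencies below $\eta\tau$, and each $\widehat{\chi_j}$ decays rapidly. Hence $|\widehat{g_{u,t}}(\xi)|\le C\tau(\eta\tau)^{-d-1}$ for $|\xi|\le\eta\tau/2$. Using \eqref{e:gamma} for the other frequencies,
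\begin{equation}\label{e:Kg}
K_\infty[g_{u,t}]=\int|\widehat{g_{u,t}}|^2\gamma\le C\tau^2(\eta\tau)^{-2d-2}+C\tau(\eta\tau)^{-d-1}\le C\eta^{-2d-2}\tau^{-d}.
\end{equation}
For $f\in L^2(B)$, Plancherel's theorem in $t$ and polar coordinates give
\[
\iint|\ip f{g_{u,t}}|^2\dint t\dint u\le C\sum_{j=0}^d\int_{\Sd}\int_{|s|\ge\eta\tau}|\widehat{\chi_jf}(su)|^2\dint s\dint u\le C(\eta\tau)^{1-d}\|f\|_2^2.
\]
Let $E=\widetilde K-K_\infty$. By Cauchy--Schwarz, $E[g]^2\le\|g\|_2^2\int_B|\ip{E(x,\cdot)}g|^2\dint x$. Therefore
\begin{equation}\label{e:Eg}
\iint E[g_{u,t}]^2\dint t\dint u\le C\tau(\eta\tau)^{1-d}\delta^2=C\eta^{1-d}\tau^{-2d}.
\end{equation}
The function $p$ vanishes unless $t\in[-1,2]$. So \eqref{e:pK}, \eqref{e:Kg} and \eqref{e:Eg} give $\|p\|_2\le C\ee^{-2}\eta^{-2d-2}\le CA^{2d+4}$.
\end{proof}

\subsection{The frequencies of a facet}

For a face or subspace $G$, let $\pi_G$ be the orthogonal projection onto the linear space parallel to $G$. For $0<\theta\le1/100$ and $\omega\in\Sd$, put
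\[
b_\omega(\xi)=\beta\Big(\frac{|\pi_{\omega^\perp}\xi|}{\theta|\xi|}\Big).
\]
Let $\mu$ be the multiple of surface measure for which $\int b_\omega(\xi)\dint\mu(\omega)=1$ for all $\xi\ne0$. The multiple is of order $\theta^{1-d}$. We write $a(D)$ for the multiplier with symbol $a$, and $\Delta_\rho=L_{2\rho}-L_\rho$. The next lemma says that at high frequency, $b_\omega(D)$ selects the facets whose normals are close to $\pm\omega$.

\begin{lemma}\label{lem:facet}
If $\theta\rho\ge\log(1/\theta)$, then for every facet $F$,
\[
\int\big\|\big(b_\omega(D)-b_\omega(u_F)\big)\Delta_\rho(\chi\HH_F)\big\|_1\dint\mu(\omega)\le CA^{d-1}\frac{\log(1/\theta)}{\theta\rho}.
\]
\end{lemma}

\begin{proof}
Write $\xi=\rho(\zeta_1\omega+\theta\zeta')$ with $\zeta'\perp\omega$. On the support of the symbol of $b_\omega(D)\Delta_\rho$, we have $0.9\le|\zeta_1|\le4$ and $|\zeta'|\le8$. Call a symbol \emph{admissible} if it is supported in this region and its derivatives of each order in $\zeta$ are bounded independently of $\omega$, $\theta$, $\rho$ and $F$. The symbol of $b_\omega(D)\Delta_\rho$ is admissible. By rescaling, the kernel $\check a$ of an admissible symbol satisfies
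\begin{equation}\label{e:adm}
\|\check a\|_1\le C,\qquad\int|z|\,|\check a(z)|\dint z\le\frac C{\theta\rho}.
\end{equation}

\emph{Directions with $|\pi_F\omega|\le16\theta$.} These have $\mu$-measure at most $C$. Let $\kappa$ be the kernel of $(b_\omega(D)-b_\omega(u_F))\Delta_\rho$. It satisfies \eqref{e:adm}, since the kernel of $\Delta_\rho$ does too. Its Fourier transform vanishes on $\RR u_F$, so $\kappa$ has integral zero on every hyperplane parallel to $F$. With $f=\chi1_F$ on $H_F$, we have for $y\in H_F$ and $s\in\RR$,
\[
\kappa*(\chi\HH_F)(y+su_F)=\int_{u_F^\perp}\kappa(z+su_F)\big(f(y-z)-f(y)\big)\dint z.
\]
Since $F$ is convex and lies in $[-1,1]^d$, we have $\|f(\cdot-z)-f\|_{L^1(H_F)}\le C|z|$. Hence $\|\kappa*(\chi\HH_F)\|_1\le C/(\theta\rho)$.

\emph{Directions with $|\pi_F\omega|>16\theta$.} Here $b_\omega(u_F)=0$. Let $G$ be a face of $F$ with $|\pi_G\omega|>16\theta$, and put $e=\pi_G\omega/|\pi_G\omega|$. Then
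\[
\ip e\xi=\rho|\pi_G\omega|\Big(\zeta_1+\frac\theta{|\pi_G\omega|}\ip e{\zeta'}\Big),
\]
and the last factor has modulus at least $0.4$ on the region above. So for every admissible $a$ there is an admissible $\tilde a$ with $a(D)=(\rho|\pi_G\omega|)^{-1}\tilde a(D)\partial_e$. For smooth $f$, the divergence theorem in $G$ gives
\[
\partial_e(f\HH_G)=(\partial_ef)\HH_G-\sum_{G'}\ip e{n_{G'}}f\HH_{G'},
\]
where $G'$ runs over the at most $A+2d$ facets of $G$, with outer unit normals $n_{G'}$ relative to $G$.

Let $q(s)=1$ for $|s|\le16\theta$, and $q(s)=1/(\rho|s|)$ otherwise. This function is nonincreasing in $|s|$. Starting from $\chi\HH_F$, apply the two identities above $d-1$ times. At each step, leave unchanged any term whose face has $|\pi_G\omega|\le16\theta$. The final terms are admissible multipliers applied to measures of bounded total variation. By \eqref{e:adm},
\begin{equation}\label{e:chains}
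\|b_\omega(D)\Delta_\rho(\chi\HH_F)\|_1\le C\sum_{G_1,\dots,G_d}\ \prod_{i=1}^{d-1}q(|\pi_{G_i}\omega|).
\end{equation}
The sum is over the at most $CA^{d-1}$ chains in which $G_1=F$, and $G_{i+1}$ is either $G_i$ or a facet of $G_i$.

Fix a chain. Since $\dim G_i\ge d-i$, we can choose orthonormal vectors $v_{d-1},\dots,v_1$, in this order, with $v_i$ parallel to $G_i$. Let $q_1(s)=1/(\rho\max(\theta,|s|))$. For the directions under consideration, the product in \eqref{e:chains} is at most
\[
Q(\omega)=q_1(\ip{v_1}\omega)\prod_{i=2}^{d-1}q(\ip{v_i}\omega).
\]
This formula defines a function on $\RR^d$ that is nonincreasing along rays from the origin. Thus
\[
\int_{\Sd}Q\le d\int_BQ\le2d\int_{-1}^1q_1\ \Big(\int_{-1}^1q\Big)^{d-2}\le C\,\frac{\log(1/\theta)}\rho\,\theta^{d-2},
\]
where we used $\log(1/\theta)/\rho\le\theta$. Multiplying by $C\theta^{1-d}$ and summing over the chains proves the lemma.
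\end{proof}

\subsection{Testing against the facets}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\theta=C_1A^d(\log\tau)/\tau$, with $C_1\ge1$ to be chosen. If $\theta>1/100$, then $\tau\le CA^{2d}$, so $\delta\ge cA^{-d(d+2)}$ and we are done. Assume $\theta\le1/100$. Note that $\theta\ge1/\tau$ and $\theta\tau\ge\log\tau\ge\log(1/\theta)$.

Let $0<h\le1$. Let $\Sigma_\omega$ be the union of the sets $F\cap B$ with $b_\omega(u_F)>0$, and put
\[
\Psi_\omega(y)=\big(1-\operatorname{dist}(y,\Sigma_\omega)/h\big)_+,
\]
with $\Psi_\omega=0$ if $\Sigma_\omega$ is empty. This function is supported in $2B$ and takes values in $[0,1]$. There are at most $AM$ facets. Each is used for a set of $\omega$ of $\mu$-measure at most $C$, and its $h$-neighbourhood has volume at most $Ch$. Hence
\begin{equation}\label{e:Psi}
\int\|\Psi_\omega\|_2^2\dint\mu\le CAMh,\qquad\int\|\nabla\Psi_\omega\|_2^2\dint\mu\le\frac{CAM}h.
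\end{equation}

Let $\sigma^\omega=\sum_Fa_Ft_Fb_\omega(u_F)\HH_F$. Since $\Psi_\omega=1$ on $\Sigma_\omega$ and $\int\sigma^\omega\dint\mu=\sigma$, \eqref{e:mass} gives
\[
c_0\le\int\ip{\chi\sigma^\omega}{\Psi_\omega}\dint\mu(\omega).
\]
Each $\chi\HH_F$ belongs to the Sobolev space $H^{-1}$ by the trace theorem, and $\Psi_\omega\in H^1$. In $H^{-1}$ we have the identity
\begin{align*}
\chi\sigma^\omega={}&L_\tau(\chi\sigma^\omega)+b_\omega(D)(I-L_\tau)(\chi\sigma)\\
&-\sum_Fa_Ft_F\sum_{j\ge0}\big(b_\omega(D)-b_\omega(u_F)\big)\Delta_{2^j\tau}(\chi\HH_F).
\end{align*}
Pair the three terms with $\Psi_\omega$ and integrate with respect to $\mu$. Call the results $I_1$, $I_2$ and $I_3$, so that
\begin{equation}\label{e:three}
c_0\le|I_1|+|I_2|+|I_3|.
\end{equation}

\emph{The term $I_3$.} By Lemma \ref{lem:facet} and $\sum_Fa_F\le A$,
\[
|I_3|\le CA^d\frac{\log\tau}{\theta\tau}=\frac C{C_1}.
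\]
Fix $C_1$ so that this is at most $c_0/4$.

\emph{The term $I_1$.} The facets that are not large contribute at most $C_LA\ee\le c_0/8$. Let $f_\omega$ be the part of $L_\tau(\chi\sigma^\omega)$ coming from the large facets. Put
\[
J(u,t,y)=\tau\big(1+\tau|\ip uy-t|\big)^{-2}.
\]
Integrating the absolute value of the kernel of $L_\tau$ over $H_F$ shows that $|L_\tau(\chi\HH_F)(y)|\le CJ(u_F,t_F,y)$. The pairs $(u,t)$ to which $F$ is near form a set of measure at least $c\tau^{-d}$. On this set $J(u_F,t_F,y)\le CJ(u,t,y)$ for $y\in2B$. Moreover, if $b_\omega(u_F)>0$, then every such $u$ lies in $\Omega_\omega=\{u\in\Sd:|\pi_{\omega^\perp}u|\le3\theta\}$. It follows that
\[
|f_\omega(y)|\le C\int_{\Omega_\omega}\int_\RR p(u,t)J(u,t,y)\dint t\dint u\qquad(y\in2B).
\]
We have $\int_{\Omega_\omega}\int_\RR J\dint t\dint u\le C\theta^{d-1}$ and $\int_{2B}J\dint y\le C$. Also $\mu\{\omega:u\in\Omega_\omega\}\le C$ for each $u$. By Cauchy--Schwarz,
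\[
\int\|f_\omega\|_{L^2(2B)}^2\dint\mu\le C\theta^{d-1}\int\int_{\Omega_\omega}\int_\RR p^2\dint t\dint u\dint\mu\le C\theta^{d-1}\|p\|_2^2.
\]
Lemma \ref{lem:spread} and \eqref{e:Psi} now give
\[
|I_1|\le c_0/8+CA^{2d+4}\big(\theta^{d-1}AMh\big)^{1/2}.
\]
Choose $h=\min\big(1,\,c_1\theta^{1-d}A^{-4d-9}M^{-1}\big)$, with $c_1>0$ small enough that $|I_1|\le c_0/4$.

\emph{The term $I_2$.} Since $\int b_\omega^2\dint\mu\le1$, Plancherel's theorem, Cauchy--Schwarz and \eqref{e:Psi} give
\[
|I_2|\le C\Big(\int_{|\xi|\ge\tau}\frac{|\widehat{\chi\sigma}(\xi)|^2}{|\xi|^2}\dint\xi\Big)^{1/2}\Big(\frac{AM}h\Big)^{1/2}.
\]
Let $f=\widetilde K(0,\cdot)$. By \eqref{e:div},
\[
\widehat{\chi\sigma}(\xi)=\widehat{\chi_0f}(\xi)-i\sum_{j=1}^d\xi_j\widehat{\chi_jf}(\xi).
\]
We have $\|\chi_j(f-K_0)\|_2\le C\delta$. By \eqref{e:gamma}, $|\widehat{\chi_jK_0}(\xi)|=|\widehat{\chi_j}*\gamma(\xi)|\le C(1+|\xi|)^{-d-1}$. So the integral above is at most $C\delta^2+C\tau^{-d-2}\le C\delta^2$, and $|I_2|\le C\delta\sqrt{AM/h}$.

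\emph{Conclusion.} From \eqref{e:three} we obtain $\delta\ge c\sqrt{h/(AM)}$. If $h=1$, this proves the theorem, because $\alpha_d>1/2$. Otherwise
\[
\tau^{-(d+2)/2}=\delta\ge c\,\theta^{-(d-1)/2}A^{-2d-5}M^{-1},
\]
and the definition of $\theta$ gives
\[
\tau^{(2d+1)/2}\le CMA^{2d+5}(A^d\log\tau)^{(d-1)/2}.
\]
This first implies $\log\tau\le C\log(AM)\le CA\log M$. Substituting back, $\tau\le C(A\log M)^{C_d'}M^{2/(2d+1)}$, with $C_d'$ depending only on $d$. Since $\delta=\tau^{-(d+2)/2}$, the theorem follows.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

Up to logarithmic factors, uniform accuracy $\delta$ on a ball takes $\delta^{-(2d+1)/(d+2)}$ STIT tessellations when $\phi$ has a bounded density, and $\delta^{-1}$ when $\phi$ has finite support. No $\phi$ requires more than the first of these, while independent sampling requires at least order $\delta^{-2}$ for every $\phi$. Several questions remain.

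First, Theorem \ref{thm:upper} is an asymptotic existence result. Our construction starts from about $M^6$ trees, and its constant is exponential in $\lambda R$. A direct sampler with moderate constants would be needed for applications. The coupling also depends on $M$, $\lambda$ and the window. It would be useful to have one coupling that serves all lifetimes up to $\lambda$, as in the bandwidth selection of \cite{Balog}.

Second, our upper and lower bounds differ by powers of $\log M$, which we have not tried to optimize. We also do not know the best exponent for a singular $\phi$ with infinite support. By our results it lies between $\alpha_d$ and $1$.

Finally, Lemma \ref{lem:facet} relies on the cells being polyhedra with few facets. Can partitions with curved cells approximate the exponential kernel with an exponent larger than $\alpha_d$?

\end{document}
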